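# Top-$k$ Selection without Policy Gradients: Exact Backpropagation and Its Optimal Noise Tradeoff

Claude

*Autonomous unpublished manuscript*

## Abstract

Language model systems that keep $k$ of $m$ experts or documents are trained either by backpropagating through the selected items, which is biased, or by adding a policy gradient, which is noisy. We show that randomizing the aggregation weights removes this dilemma. For every $k\ge2$, we construct a gate that selects exactly the Gumbel top-$k$ set and whose weights have exactly the softmax as their mean. One sparse forward and backward pass gives an unbiased gradient of its expected loss, for every continuously differentiable network. There is no policy-gradient term, and the variance is $O(1/k)$ for every pool size $m$.

We then determine the exact price of dropping the policy gradient. Forward noise $A/k$, with $1<A\le2$, and Jacobian noise $B/k$ are attainable for all $m$ if and only if $B\ge A^2/(4(A-1))$. Finally, we prove a topological limit on ordinary reparameterization: for weights on the simplex, the $r$-th moment of the Jacobian can be uniformly bounded if and only if $r<k$.

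## 1 Introduction

Routers in Mixture-of-Experts (MoE) models and rerankers in Retrieval-Augmented Generation (RAG) fit one abstraction. A selection module produces logits $z\in\mathbb R^m$, and item $i$, if evaluated, produces an output $h_i$. Both depend on the input $x$ and on parameters $\theta$, and any temperature is absorbed into $z$. The dense objective is

$$F(\theta)=\mathbb E_{(x,y)}\,\mathcal L\Big(y,\sum_{i=1}^m p_ih_i\Big),\qquad p=\operatorname{softmax}(z).\tag{1}$$

Only $k<m$ items can be evaluated. Gong, Sun and Li (2026) draw a set $I\sim\pi$ by sampling $k$ times from $p$ without replacement. With the weights that they use for RAG, their surrogate is

$$J(\theta)=\mathbb E\,\mathcal L\Big(y,\sum_{i\in I}\bar a_i(I)h_i\Big),\qquad \bar a_i(I)=\Pr(\text{the first draw is }i\mid I).\tag{2}$$

For convex losses, $J\ge F$. Writing $\ell$ for the sampled loss and $b$ for a baseline, they train with the hybrid gradient

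$$\lambda(\ell-b)\nabla\log\pi(I)+\nabla\ell .\tag{3}$$

This is unbiased at $\lambda=1$. The first term is so noisy, however, that their RAG experiments use $\lambda\le10^{-3}$. They list the problem-dependent choice of $\lambda$ as a limitation.

We ask whether learning which items to select requires a policy gradient at all. It does not. Keep the law of $I$, and replace $\bar a(I)$ by suitable random weights $a$ with $\mathbb E[a\mid I]=\bar a(I)$. The objective

$$\tilde J(\theta)=\mathbb E\,\mathcal L\Big(y,\sum_{i\in I}a_ih_i\Big)\tag{4}$$

remains an upper bound on $F$, with gap $O(1/k)$ for smooth convex losses. Its whole gradient, including the effect of changing the selected set, has an unbiased backpropagation estimate.

**Contributions.** We construct this gate and prove that it is unbiased at any depth, with bounded Jacobian and variance $O(1/k)$ (Theorems 3.2, 3.3 and 4.1). We prove a noise lower bound for all unbiased sparse gates with softmax mean, with or without a policy term, and attain it with policy-free gates (Theorem 5.1). This gives the exact tradeoff between forward and backward noise. We also find the exact moment threshold for reparameterized gates (Theorem 6.1). For weights that sum to one, top-1 needs a policy term, top-2 needs a custom backward rule to keep its variance bounded, and ordinary differentiation suffices from top-3 onward.

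## 2 Related Work

**Top-$k$ selection and mixture-of-experts.** Score-function estimators are unbiased (Williams, 1992). Leave-one-out versions reduce their variance by evaluating the loss several times (Mnih and Rezende, 2016; Kool et al., 2020). SparseMixer (Liu et al., 2023b), SIMPLE (Ahmed et al., 2023) and ProbMoE (Zhao et al., 2026) use one sparse pass with an approximate gradient. DSelect-$k$ (Hazimeh et al., 2021), ReMoE (Wang et al., 2025) and SmoothSMoE (Tran Huu et al., 2026) obtain continuity, but can activate more than $k$ experts. We know of no earlier gate that combines a hard budget, an exact softmax mean, and unbiased backpropagation for all smooth losses.

**Gradients for discrete variables.** Straight-through (Bengio et al., 2013) is exact for linear losses, and ReinMax (Liu et al., 2023a) for quadratic ones. He and Wu (2026) construct least-norm estimators that are exact up to a finite polynomial degree, and relate them to minimum-variance estimators of Hooper and Shekhovtsov. These works fix the forward distribution, whereas we optimize over it too. Sornwanee (2026) studies unbiased single-query gradients for Bernoulli variables.

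Adding continuous noise to make a discrete choice differentiable is an established idea (Jang et al., 2017; Maddison et al., 2017; Rolfe, 2017). Relaxations supported on faces of the simplex appear in Andriyash et al. (2018) and Farinhas et al. (2022). Jankowiak and Obermeyer (2018) study pathwise gradients that need not come from a reparameterization. Paulus et al. (2021) average a Jacobian over hidden noise.

**Sampling.** We use Gumbel top-$k$ sampling (Kool et al., 2019) and its Poisson process representation (Maddison et al., 2014). The weights in (2) are those of Murthy (1957). Their connection with sampling until $k+1$ distinct items appear goes back to Pathak (1964). Our Dirichlet weights are a Bayesian bootstrap (Rubin, 1981) of that sample. What is new is the exact gradient formula for this sample, and the optimality and impossibility theorems.

## 3 Objective and Exact Gradients

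Write $\Delta_m$ for the probability simplex, $e_i$ for the coordinate vectors, and $\Sigma(p)=\operatorname{diag}(p)-pp^\top$ for the softmax Jacobian. Matrix norms are Frobenius unless stated otherwise, and $|G|_1=\sum_{ij}|G_{ij}|$.

### 3.1 Gates and Their Gradients

From the viewpoint of one selection module, the rest of the network is a function $\Phi(a)$ of the weights. A sparse pass reveals $\Phi(a)$, and $\partial_i\Phi(a)$ for the selected $i$.

**Definition 3.1.** A *$k$-sparse gate* assigns to each $z$ a random tuple $(I,a,G,S)$, where $|I|\le k$, $a,S\in\mathbb R^m$ and $G\in\mathbb R^{m\times m}$. Entries of $a$ and rows of $G$ outside $I$ are zero. The gate is:

- *calibrated* if $\mathbb E_z a=p$;
- *normalized* if $a\in\Delta_m$;
- *policy-free* if $S=0$;
- *unbiased* if, for every $C^1$ function $\Phi$ with bounded gradient, $\mathbb E_z\Phi(a)$ is differentiable in $z$ and

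$$\nabla_z\mathbb E_z\Phi(a)=\mathbb E_z\big[\Phi(a)S+G^\top\nabla\Phi(a)\big].\tag{5}$$

The hybrid gradient has $S=\lambda\nabla_z\log\pi(I)$ and $G=D_z\bar a(I)$. With these deterministic weights, the policy term is unavoidable. Indeed, take $\Phi$ equal to one near one vector $\bar a(I)$ and zero near the others. Then $\nabla\Phi(a)=0$, and (5) forces $\mathbb E[S\mid I]=\nabla_z\log\pi(I)$.

### 3.2 Sampling the Set and the Weights

Let $2\le k<m$. Give item $i$ an independent Poisson process on $\mathbb R$ with intensity $e^{-t}dt$, and shift it by $z_i$. Its largest point is $z_i+\gamma_i$, where $\gamma_i$ is standard Gumbel. Let $t_*$ be the $(k+1)$-st largest of these $m$ maxima, and let $I$ contain the $k$ items whose maxima exceed it.

Consider all points above $t_*$. Let $N\ge k$ be their number, $i_j\in I$ their labels, and $\xi_j$ their margins above $t_*$. Let $n_i$ count the points with label $i$. Let $q$ be $p$ conditioned on the complement of $I$. For a parameter $\alpha\ge0$, put

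$$\varphi_\alpha(\xi)=(1+\alpha)\int_0^\xi e^{-\alpha t}dt,\qquad w_j=\varphi_\alpha(\xi_j),\qquad v_j=\varphi_\alpha'(\xi_j),\qquad W=\sum_{j\le N}w_j.$$

The **Poisson gate** is the normalized, policy-free gate

$$a=\frac1W\sum_{j\le N}w_je_{i_j},\qquad G=\frac1W\sum_{j\le N}v_j(e_{i_j}-a)(e_{i_j}-q)^\top.\tag{6}$$

A weight vanishes when its point reaches the threshold, so exchanging two items causes no jump. Using all points of each process, rather than only its maximum, makes the mean exactly $p$.

At $\alpha=0$, averaging over $W$ gives the **Dirichlet gate**:

$$\boxed{\;a_I\sim\operatorname{Dirichlet}\big((n_i)_{i\in I}\big),\qquad G=\frac1{N-1}\sum_{i\in I}n_i(e_i-a)(e_i-q)^\top.\;}\tag{7}$$

**Theorem 3.2 (Exact backpropagation).** For all $2\le k<m$, the Poisson and Dirichlet gates are calibrated and unbiased. They satisfy $I\sim\pi$ and $\mathbb E[a\mid I]=\bar a(I)$. The Dirichlet gate also satisfies $|G|_1\le8$ and

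$$\mathbb E\Big\|\sum_i(a_i-p_i)h_i\Big\|^2\le\frac2{k+1},\qquad \mathbb E\Big\|\sum_{ij}c_i\big(G-\Sigma(p)\big)_{ij}u_j\Big\|^2\le\frac{28}k\tag{8}$$

for all scalars $|c_i|\le1$ and all vectors $\|h_i\|,\|u_j\|\le1$, in any dimension.

The proof is in Appendix A. Suppose that $\mathcal L$ is convex and $\bar\beta$-smooth in its prediction, and that $\|h_i\|\le C_h$. Jensen's inequality and (8) then give

$$F\le J\le\tilde J\le F+\frac{\bar\beta C_h^2}{k+1}.$$

**Implementation.** The Poisson processes need not be simulated, and no sum over the $k!$ orderings of $I$ is required.

> **Algorithm 1: The Dirichlet gate**
>
> *Forward*
> 1. Draw Gumbel variables $\gamma_i$. Find the top-$k$ set $I$ and the $(k+1)$-st largest value $t_*$ of $z+\gamma$.
> 2. For $i\in I$, draw $n_i=1+\operatorname{Poisson}(e^{z_i-t_*}-e^{-\gamma_i})$. Put $N=\sum_{i\in I}n_i$.
> 3. Draw $a_I\sim\operatorname{Dirichlet}(n_I)$ and output $\sum_{i\in I}a_ih_i$.
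>
> *Backward, given $c_i=\partial\ell/\partial a_i$ for $i\in I$*
>
> 4. Send $d_i=\frac{n_i}{N-1}(c_i-\langle a,c\rangle)$ to each selected logit $z_i$.
> 5. Send $-q_j\sum_{i\in I}d_i$ to each unselected logit $z_j$.

### 3.3 Application to Language Models

RAG makes one selection, whereas an MoE model makes one per token and layer. We describe both by a state $s$ that holds all activations and parameters. Starting from $s_0=(x,y,\theta)$, let

$$s_l=T_l(s_{l-1},a_l),\qquad l=1,\dots,L,$$

where $a_l$ comes from the Dirichlet gate at logits $z_l(s_{l-1})$, with fresh noise. Let $\tilde J=\mathbb E\,\ell(s_L)$, with $(x,y)$ drawn from a finite training set. Let $g$ be the parameter gradient from one backward pass that uses (7) as the Jacobian of every gate.

**Theorem 3.3 (Any depth).** If $T_l$, $z_l$ and $\ell$ are $C^1$, then $\tilde J$ is $C^1$ and $\mathbb Eg=\nabla\tilde J$.

## 4 Convergence Guarantees

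We next compare $g$ with the gradient of the dense network, in which every $a_l$ is replaced by its softmax mean. We again call the dense objective $F$.

**Assumption 1 (Regular layers).** We have $T_l(s,a)=\sum_ia_iH_{l,i}(s)$. Parameters stay in a convex set, and $F\ge F^*$ there. On a convex set containing all resulting sparse and dense states, $\|H_{l,i}-H_{l,j}\|\le K$. On that set, the derivatives of $H_{l,i}$, $z_{l,i}$ and $\ell$ are bounded by $K$ and $K$-Lipschitz in operator norm.

**Theorem 4.1.** Under Assumption 1, there are $C,\beta$ depending only on $K,L$ with the following properties. For each example, with dense loss $F_{x,y}$,

$$\mathbb E\|g-\nabla F_{x,y}\|^2\le C/k.$$

SGD with step size $1/(\beta\sqrt T)$ satisfies

$$\frac1T\sum_{t<T}\mathbb E\|\nabla F(\theta_t)\|^2\le\frac{2\beta(F(\theta_0)-F^*)+C}{\sqrt T}+\frac Ck.$$

The proof is in Appendix B. Unlike the guarantee of Gong et al., this bound involves neither $m$ nor a gap between logits.

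No choice of $\lambda\in[0,1]$ gives the hybrid gradient of (2) this accuracy. Take equally many $h_i=1$ and $h_i=-1$, and $z=\theta h$ at $\theta=0$. Take $\mathcal L(y,\hat y)=y+\hat y$, with $y$ a uniform sign independent of the baseline. Then $F'=J'=1$.

Every ordering of $I$ has score $\sum_{i\in I}h_i+O(k^2/m)$. As $m\to\infty$, the supervised term therefore vanishes, and the second moment of the score tends to $k$. The limiting mean squared error of (3) is at least

$$(1-\lambda)^2+\lambda^2k\ge \frac k{k+1}.$$

By (8), the error of the Dirichlet gate is at most $28/k$.

## 5 The Optimal Noise Tradeoff

For a calibrated, unbiased gate, define its forward, backward and policy noise by

$$A=k\sup_z\mathbb E\|a-p\|^2,\qquad B=k\sup_z\mathbb E\|G+aS^\top-\Sigma(p)\|^2,\qquad P=\frac1k\sup_z\mathbb E\|S\|^2.$$

Here $A/k$ is the worst-case output variance when the $h_i$ are orthonormal. To interpret $B$ and $P$, take $\Phi(a)=c_0+\langle c,a\rangle$ with independent random signs as coefficients. The linear part contributes worst-case gradient variance $B/k$. The offset $c_0$, which represents an imperfect baseline, contributes $kP$. Put

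$$A_\alpha=\frac{2(1+\alpha)}{1+2\alpha},\qquad B_\alpha=\frac{(1+\alpha)^2}{1+2\alpha}.$$

**Theorem 5.1 (Noise tradeoff).** Let $1\le k<m$ and $\alpha\ge0$.

**(a)** Every calibrated, unbiased $k$-sparse gate with finite $A,B,P$ satisfies

$$B+\alpha(1+\alpha)A+(1+\alpha)\sqrt{AP}\ \ge\ (1-\varepsilon)(1+\alpha)^2.\tag{9}$$

Here $\varepsilon$ depends only on $m/k$, and $\varepsilon=O\big(\log\log(m/k)/\log(m/k)\big)$ as $m/k\to\infty$.

**(b)** There is a calibrated, unbiased, policy-free gate with nonnegative weights, $A\le A_\alpha$ and $B\le B_\alpha$.

**(c)** For $k\ge16$, the Poisson gate has $A\le A_\alpha+O_\alpha(k^{-1/2})$ and $B\le B_\alpha+O_\alpha(k^{-1/2})$, uniformly in $m$. The Dirichlet gate obeys these bounds with $\alpha=0$.

The proof is in Appendix C. Part (a) allows any set distribution, any backward matrix, and signed or unnormalized weights.

**Corollary 5.2 (Exact frontier).** Fix $k\ge1$ and finite budgets $A^\star,B^\star$. Calibrated, unbiased, policy-free gates with $A\le A^\star$ and $B\le B^\star$ exist for every $m>k$ if and only if $A^\star>1$ and

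$$B^\star\ge\begin{cases}\dfrac{(A^\star)^2}{4(A^\star-1)},&A^\star\le2,\\[2mm] 1,&A^\star\ge2.\end{cases}$$

*Proof.* Let $m\to\infty$ in (9), with $P=0$. If $A^\star\le1$, large $\alpha$ gives a contradiction. If $1<A^\star\le2$, take $1+\alpha=A^\star/(2(A^\star-1))$. If $A^\star\ge2$, take $\alpha=0$. Part (b), with the same $\alpha$, gives the converse. ∎

For large $k$ and $m/k$, the Dirichlet gate is at the corner $(2,1)$. It has the least possible backward noise, and the least forward noise compatible with that. The Poisson gates trace the rest of the frontier while keeping normalized weights and the set distribution $\pi$.

A policy term cannot improve this limiting frontier without losing the $O(1/k)$ variance. That variance requires $P=O(k^{-2})$, and the last term on the left of (9) then vanishes as $k\to\infty$.

## 6 Limits of Reparameterization

Algorithm 1 uses a custom backward rule. One might prefer to fix the noise and differentiate the sampler directly.

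A *reparameterized gate* is a jointly measurable map $a(z,\omega)\in\Delta_m$ with at most $k$ nonzero entries, where the law of $\omega$ does not depend on $z$. We require $a(\cdot,\omega)\in W^{1,1}_{\rm loc}(\mathbb R^m)$ almost surely. This Sobolev condition permits singularities, but excludes the jumps across hypersurfaces that differentiation would miss.

**Theorem 6.1 (Moment threshold).** Let $1\le k<m$.

**(a)** Every calibrated reparameterized gate satisfies

$$\operatorname*{ess\,sup}_z\ \mathbb E\|D_za\|^k=\infty.$$

The same holds if calibration is weakened to $\mathbb Ea_i\le C_0p_i^{c_0}$ for some constants $C_0,c_0>0$.

**(b)** For $k\ge2$, the weights in (6) form a calibrated reparameterized gate. For every $0<r<k$, they satisfy $\sup_z\mathbb E|D_za|_1^r\le C(k,r,\alpha)$, independently of $m$.

The obstruction is that a $k$-dimensional simplex cannot be retracted onto its boundary, which consists of its $k$-sparse points. Appendix D gives the proof.

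For $k=1$, a custom rule cannot help a normalized, calibrated gate. The function $\Phi(a)=3a_1^2-2a_1^3$ has zero gradient at every vertex, yet $\mathbb E\Phi(a)=p_1$. For normalized, calibrated gates, unbiased policy-free gradients with uniformly bounded variance are therefore available exactly as follows.

| Backward rule | $k=1$ | $k=2$ | $k\ge3$ |
|---|---|---|---|
| Custom | No | Yes | Yes |
| Derivative of the sampler | No | No | Yes |

## 7 Conclusion and Limitations

Top-$k$ selection can be trained without bias by backpropagation alone, under a hard budget and with the usual Gumbel top-$k$ set distribution. The cost is at most a factor of two in worst-case forward variance, relative to averaging $k$ independent draws. Corollary 5.2 states exactly how reducing that factor increases gradient noise.

Our results are theoretical, and we report no experiments. Unbiasedness refers to $\tilde J$, rather than to $J$, $F$ or deterministic top-$k$ inference. The constants in Theorem 4.1 can grow exponentially with $L$. The lower bound covers estimators of the form (5), and its error term decays slowly with $m/k$. We attain the frontier with normalized weights only as $k\to\infty$, and their exact frontier at small $k$ remains open.

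## References

- Ahmed, Zeng, Niepert and Van den Broeck (2023). SIMPLE: A gradient estimator for $k$-subset sampling. *ICLR*.
- Andriyash, Vahdat and Macready (2018). Improved gradient-based optimization over discrete distributions. arXiv:1810.00116.
- Bengio, Léonard and Courville (2013). Estimating or propagating gradients through stochastic neurons for conditional computation. arXiv:1308.3432.
- Brezis and Nirenberg (1995). Degree theory and BMO, Part I. *Selecta Mathematica*.
- Farinhas, Aziz, Niculae and Martins (2022). Sparse communication via mixed distributions. *ICLR*.
- Gill and Levit (1995). Applications of the van Trees inequality: a Bayesian Cramér–Rao bound. *Bernoulli*.
- Gong, Sun and Li (2026). Principled top-$k$ selection for language models with hybrid gradients. arXiv:2610.04162.
- Hazimeh et al. (2021). DSelect-$k$: Differentiable selection in the mixture of experts with applications to multi-task learning. *NeurIPS*.
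- He and Wu (2026). Extending pathwise gradients to discrete random variables via finite-order relaxation. arXiv:2610.07786.
- Jang, Gu and Poole (2017). Categorical reparameterization with Gumbel-Softmax. *ICLR*.
- Jankowiak and Obermeyer (2018). Pathwise derivatives beyond the reparameterization trick. *ICML*.
- Kool, van Hoof and Welling (2019). Stochastic beams and where to find them. *ICML*.
- Kool, van Hoof and Welling (2020). Estimating gradients for discrete random variables by sampling without replacement. *ICLR*.
- Liu, Dong, Liu, Yu and Gao (2023a). Bridging discrete and backpropagation: Straight-through and beyond. *NeurIPS*.
- Liu, Gao and Chen (2023b). Sparse backpropagation for MoE training. arXiv:2310.00811.
- Maddison, Mnih and Teh (2017). The Concrete distribution. *ICLR*.
- Maddison, Tarlow and Minka (2014). A* sampling. *NeurIPS*.
- Mnih and Rezende (2016). Variational inference for Monte Carlo objectives. *ICML*.
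- Murthy (1957). Ordered and unordered estimators in sampling without replacement. *Sankhyā*.
- Pathak (1964). On inverse sampling with unequal probabilities. *Biometrika*.
- Paulus, Maddison and Krause (2021). Rao-Blackwellizing the straight-through Gumbel-Softmax gradient estimator. *ICLR*.
- Rolfe (2017). Discrete variational autoencoders. *ICLR*.
- Rubin (1981). The Bayesian bootstrap. *Annals of Statistics*.
- Sornwanee (2026). Unbiased single-queried gradient for combinatorial objective. arXiv:2602.05119.
- Tran Huu et al. (2026). Geometric and stochastic analysis of discontinuities in sparse mixture-of-experts. arXiv:2606.19036.
- Wang, Zhu and Chen (2025). ReMoE: Fully differentiable mixture-of-experts with ReLU routing. *ICLR*.
- Williams (1992). Simple statistical gradient-following algorithms for connectionist reinforcement learning. *Machine Learning*.
- Zhao, Shao, Van den Broeck and Zeng (2026). ProbMoE: Differentiable probabilistic routing for mixture-of-experts. arXiv:2606.01509.

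## Appendix A: Method

### A.1 The Law of the Sample

Let $i_*$ be the item whose maximum is $t_*$. Write $n=(n_i)$ and $\hat p=n/N$.

**Lemma A.1.** The multiset $\{(i_j,\xi_j)\}_{j\le N}$ and the label $i_*$ can be generated jointly as follows. Draw $i_1,i_2,\dots$ independently from $p$. Let $N+1$ be the time when the $(k+1)$-st distinct label appears, and put $i_*=i_{N+1}$. Draw independent $\operatorname{Exp}(1)$ margins $\xi_j$.

In this description, the order of $i_1,\dots,i_N$ is uniform given $(n,i_*)$. Given $(i_j,\xi_j)_{j\le N}$, the label $i_*$ has law $q$.

*Proof.* The union of the shifted processes has intensity $Ze^{-t}dt$, where $Z=\sum_ie^{z_i}$. Read from the top, its labels are i.i.d. from $p$ and independent of the positions. Thus $N$ depends only on the labels, and $t_*$ is the $(N+1)$-st point.

The map $t\mapsto Ze^{-t}$ gives the arrival times $\Gamma_j$ of a unit-rate Poisson process. For fixed $N$, the margins $\log(\Gamma_{N+1}/\Gamma_j)$ are a sorted sample of $N$ independent exponentials.

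Every arrangement with counts $n$, followed by $i_*\notin I$, has probability $p_{i_*}\prod_ip_i^{n_i}$. This proves both conditional laws. Because the arrangement is uniform, replacing sorted margins by unsorted ones preserves the law of the multiset. ∎

We use this description for all distributional calculations. The first $k$ distinct labels have law $\pi$. By symmetry,

$$\mathbb E[a\mid n]=\hat p=\mathbb E[e_{i_j}\mid n]\qquad(j\le k).\tag{10}$$

Hence $\mathbb Ea=p$ and $\mathbb E[a\mid I]=\bar a(I)$. Direct integration gives

$$\mathbb Ew_j=1,\qquad \operatorname{Var}w_j=\frac1{1+2\alpha},\qquad v_j=1-\alpha(w_j-1)\in(0,1+\alpha].\tag{11}$$

In particular, $\mathbb Ew_j^2=A_\alpha$ and $\mathbb Ev_j^2=B_\alpha$. For $0<r<k'\le k$, the arithmetic–geometric mean inequality and Jensen's inequality give

$$\mathbb E[(N/W)^r\mid n]\le\big(\mathbb Ew_1^{-r/N}\big)^N\le\big(\mathbb Ew_1^{-r/k'}\big)^{k'}<\infty.\tag{12}$$

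The last quantity is finite because $w_1\ge c_\alpha\min(\xi_1,1)$ for some $c_\alpha>0$.

### A.2 Gradient Derivation

Fix the unshifted processes. The threshold $t_*$ is Lipschitz in $z$. On a bounded set of logits, only finitely many points can exceed it. Since $\varphi_\alpha(0)=0$, both $W$ and $\sum_jw_je_{i_j}$ are locally Lipschitz in $z$. Moreover, $W=0$ only when the top $k+1\ge3$ maxima coincide.

Fix a segment $z+su$, $0\le s\le1$. For three given maxima to coincide somewhere on it, two Gumbel differences must lie on a fixed segment in $\mathbb R^2$. This has probability zero. Thus $a$ is almost surely Lipschitz along the segment.

At any fixed $z$ there are almost surely no ties, and $\nabla_z\xi_j=e_{i_j}-e_{i_*}$. The quotient rule gives

$$D_za=\frac1W\sum_{j\le N}v_j(e_{i_j}-a)(e_{i_j}-e_{i_*})^\top,\qquad |D_za|_1\le4(1+\alpha)\frac NW.\tag{13}$$

By (12) with $r=1$, Fubini's theorem applies, and

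$$\mathbb E_{z+u}\Phi(a)-\mathbb E_z\Phi(a)=\int_0^1\big\langle\mathbb E_{z+su}[(D_za)^\top\nabla\Phi(a)],u\big\rangle\,ds.$$

The expectation in the integrand is continuous in the logits. Indeed, its conditional value given $(n,i_*)$ is uniformly bounded and does not depend on $z$. The law of $(n,i_*)$ is continuous in total variation, by Scheffé's lemma. Therefore $\mathbb E_z\Phi(a)$ is $C^1$, with gradient $\mathbb E_z[(D_za)^\top\nabla\Phi(a)]$.

Averaging over $i_*$ replaces $e_{i_*}$ by $q$ and leaves $a$ unchanged. This proves that (6) is unbiased.

For $\alpha=0$ we have $v_j=1$, and given $n$, the total weights of the selected items are independent $\operatorname{Gamma}(n_i)$ variables. So $a_I$ is Dirichlet and independent of $W\sim\operatorname{Gamma}(N)$. Since $\mathbb E[1/W\mid n,a]=1/(N-1)$, the gate (7) is unbiased too.

### A.3 The Bounds in Theorem 3.2

From (7), $|G|_1\le4N/(N-1)\le8$.

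For the forward bound, put $f_j=h_{i_j}-\sum_ip_ih_i$. The coefficients $w_j/W$ are uniform on the simplex, with second moments $(1+\mathbf 1_{j=j'})/(N(N+1))$. Exchangeability gives

$$\mathbb E\Big\|\sum_i(a_i-p_i)h_i\Big\|^2=\mathbb E\frac{2\|f_1\|^2+(N-1)\langle f_1,f_2\rangle}{N+1}=\mathbb E\frac{\|f_1-f_2\|^2}{N+1}\le\frac2{k+1}.$$

The second equality subtracts $\mathbb E\langle f_1,f_2\rangle=0$. The inequality uses $\mathbb E\|f_1\|^2\le1$.

For the backward bound, write

$$G=\hat C+\frac N{N-1}(\hat p-a)(\hat p-q)^\top,\qquad \hat C=\frac N{N-1}\Sigma(\hat p).$$

Let $\kappa_{jl}=\frac12(e_{i_j}-e_{i_l})(e_{i_j}-e_{i_l})^\top$. For distinct $j,l\le k$, Lemma A.1 gives

$$\mathbb E\kappa_{jl}=\Sigma(p),\qquad \mathbb E[\kappa_{jl}\mid n]=\hat C.\tag{14}$$

Apply the linear map $M\mapsto\sum_{ij}c_iM_{ij}u_j$. The image of each $\kappa_{jl}$ has norm at most $2$. By (14), $\hat C$ is a conditional expectation of the average of $\lfloor k/2\rfloor\ge k/3$ independent such matrices. It therefore contributes variance at most $12/k$.

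The other term has mean zero given $n$, and $\operatorname{Var}(\langle c,a\rangle\mid n)\le1/(N+1)$. It contributes at most $4\cdot4/(k+1)$. This proves (8). ∎

### A.4 Proof of Theorem 3.3

Set $V_L=\ell$, $Q_l(z,s)=\mathbb E_zV_l(T_l(s,a))$ and $V_{l-1}(s)=Q_l(z_l(s),s)$. Suppose that $V_l$ is $C^1$. Since $a$ lies in a compact simplex, Theorem 3.2 applies after a cutoff, and

$$\nabla_zQ_l=\mathbb E_z[G^\top(D_aT_l)^\top\nabla V_l],\qquad \nabla_sQ_l=\mathbb E_z[(D_sT_l)^\top\nabla V_l].$$

Both expressions are jointly continuous. This follows because the law of $(n,a)$ is continuous in total variation, while $G$ is bounded and is continuous in $z$ for fixed $(n,a)$. Hence $V_{l-1}$ is $C^1$, with

$$\nabla V_{l-1}(s)=\mathbb E\big[(D_sT_l+D_aT_l\,G\,Dz_l)^\top\nabla V_l(T_l(s,a))\big].$$

The matrix here is the one used by backpropagation, and it is determined by the first $l$ steps. By backward induction, the backpropagated vector at step $l$ has conditional mean $\nabla V_l(s_l)$ given those steps. Take $l=0$ and average over examples. ∎

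## Appendix B: Convergence Analysis

Constants here depend only on $K,L$. Fix an example, and write $s_l$ for the dense states and $\hat s_l$ for the sparse ones. Columns of $G$ and of $\Sigma(p)$ sum to zero. The dense layer therefore has Jacobian

$$M_l(s)=\sum_ip_iDH_{l,i}+\sum_{ij}\Sigma(p)_{ij}(H_{l,i}-H_{l,1})\nabla z_{l,j}^\top.$$

The sparse backward matrix $\hat M_l$ is the same expression at $\hat s_{l-1}$, with $(a,G)$ in place of $(p,\Sigma(p))$. We have

$$\|p(z)-p(z')\|_1\le2\|z-z'\|_\infty,\qquad |\Sigma(p)|_1\le2,\qquad |\Sigma(p)-\Sigma(p')|_1\le3\|p-p'\|_1.$$

So $M_l$ is bounded and Lipschitz in operator norm. Since $|G|_1\le8$, the matrix $\hat M_l$ is bounded too.

The first bound in (8) and forward induction give $\|\hat s_l-s_l\|_{L^2}\le C/\sqrt k$. Let $g_l$ and $\hat g_l$ be the dense and sparse backpropagated vectors. Smoothness of $\ell$ gives $\|\hat g_L-g_L\|_{L^2}\le C/\sqrt k$. Also,

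$$\hat g_{l-1}-g_{l-1}=\hat M_l^\top(\hat g_l-g_l)+\big(\hat M_l-M_l(\hat s_{l-1})\big)^\top g_l+\big(M_l(\hat s_{l-1})-M_l(s_{l-1})\big)^\top g_l.$$

The vector $g_l$ is deterministic and bounded. Applying (8) conditionally on $\hat s_{l-1}$ bounds the middle term by $C/\sqrt k$ in $L^2$. The last term obeys the same bound because $M_l$ is Lipschitz. Backward induction proves the first claim of Theorem 4.1.

It follows that $\bar g=\mathbb E[g\mid\theta_t]$ satisfies $\|\bar g-\nabla F\|^2\le C/k$. The matrix bounds also show that $F$ is $\beta$-smooth and that $g$ is bounded. For a step size $\eta\le1/\beta$,

$$\mathbb E[F(\theta_{t+1})\mid\theta_t]\le F(\theta_t)-\frac\eta2\|\nabla F\|^2+\frac\eta2\|\bar g-\nabla F\|^2+\frac{\beta\eta^2C}2.$$

Summing over $t$ proves the second claim. ∎

## Appendix C: Proof of the Noise Tradeoff

### C.1 The Lower Bound

We derive an inequality at each $z$, average it over random logits, and integrate by parts. The averaging follows the pattern of the van Trees inequality (Gill and Levit, 1995).

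**A pointwise inequality.** Put $t=1+\alpha$ and $c=t/k$. Define $\eta$ by $\eta(0)=0$ and $\eta'(u)=\min(\alpha u_+,c)$, and let $\psi(u)=cu-\eta(u)$. Checking the ranges $u\le0$, $0\le\alpha u\le c$ and $\alpha u\ge c$ gives

$$0\le\eta(u)\le\frac\alpha2u^2,\qquad \psi'(u)^2\le(c-\alpha u)^2,\qquad |\psi(u)-u\psi'(u)|\le\frac c2|u|.$$

Let $D_i=G_{ii}+a_iS_i$, $H_i(z)=\mathbb E_z\eta(a_i)$ and $\partial_i=\partial/\partial z_i$. By (5) and the finiteness of $A,B,P$, the function $H_i$ is Lipschitz in $z_i$. Applying (5) to $a_i$ and to $\psi(a_i)$ gives

$$\mathbb ED_i=p_i(1-p_i),\qquad \mathbb E[D_i\psi'(a_i)]\ge cp_i(1-p_i)-\partial_iH_i-\frac c2\mathbb E|a_iS_i|.$$

Since $D_i=0$ for $i\notin I$, we have $D_i^2\ge2D_i\psi'(a_i)-\mathbf 1_{i\in I}(c-\alpha a_i)^2$. Taking expectations yields

$$\mathbb ED_i^2+\alpha^2\mathbb Ea_i^2+2\partial_iH_i+c\,\mathbb E|a_iS_i|\ \ge\ 2c(t-p_i)p_i-c^2\Pr(i\in I).\tag{15}$$

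**Random logits.** We may assume that $m/k$ is large, since (9) is trivial with $\varepsilon=1$. Set

$$R=\tfrac12\log(m/k),\qquad \nu=e^{-R},\qquad \delta=\frac{4\log R}R,\qquad \delta'=\delta+\frac2R.$$

Let the $z_i$ be independent exponentials with rate $1+\delta$, and write $\bar{\mathbb E}$ for the average over them. Let $\chi$ equal one on $[0,R/2]$, decrease linearly to zero at $R$, and vanish afterward. Put $\Lambda=\{i:z_i\le R\}$.

All logits are nonnegative, so $p_i\le e^{z_i}/m$. Hence $p_i\le\nu/k$ on $\Lambda$, and $\sum_\Lambda p_i^2\le\nu/k$. Consequently,

$$\sum_\Lambda\mathbb Ea_i^2\le\frac{A+\nu}k,\qquad \sum_\Lambda\mathbb ED_i^2\le\frac{B+\nu}k,\qquad \sum_\Lambda\mathbb E|a_iS_i|\le\sqrt{(A+\nu)P}.$$

The cutoff removes little mass:

$$\bar{\mathbb E}\sum_i\chi(z_i)p_i\ge1-\bar{\mathbb E}\big[e^{z_1}\mathbf 1_{z_1>R/2}\big]=1-\frac{1+\delta}\delta e^{-\delta R/2}\ge1-\frac1R.$$

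Now integrate by parts in $z_i$. The boundary term at $R$ is zero, and the one at zero is nonpositive because $H_i\ge0$. Thus

$$2\,\bar{\mathbb E}\sum_i\chi(z_i)\partial_iH_i\le2(1+\delta')\,\bar{\mathbb E}\sum_\Lambda H_i\le\alpha(1+\delta')\frac{A+\nu}k.$$

**Combining the bounds.** Multiply (15) by $k\chi(z_i)$, sum over $i$, and average. Since $\sum_i\Pr(i\in I)\le k$, we obtain

$$B+\nu+(1+\delta')\alpha t(A+\nu)+t\sqrt{(A+\nu)P}\ \ge\ t^2\Big(1-2\nu-\frac2R\Big).$$

This holds for every $\alpha\ge0$. Dividing by $t^2$ and letting $\alpha\to\infty$ shows that $A\ge1/2$ when $R$ is large. Therefore $A+\nu\le(1+2\nu)A$. Substituting this, and using $\nu\le\nu t^2$, proves (9) with $\varepsilon=O(\log R/R)$. ∎

### C.2 Attainment for Every $k$

Draw $i_1,\dots,i_k$ independently from $p$, and let $I$ be the set of labels drawn. Draw independent $\operatorname{Exp}(1)$ variables $\xi_j$, and define $w_j,v_j$ as before. Set

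$$a=\frac1k\sum_{j\le k}w_je_{i_j},\qquad G=\frac1k\sum_{j\le k}v_je_{i_j}(e_{i_j}-p)^\top.$$

By (11), this gate is calibrated. For $f$ with bounded continuous derivative, integration by parts in $\xi_j$ gives $\mathbb Ef(w_j)-f(0)=\mathbb E[v_jf'(w_j)]$.

The vector $a-w_je_{i_j}/k$ is independent of $i_j$, and $\mathbb E(e_{i_j}-p)=0$. Differentiating the finite sum over labels therefore gives

$$\nabla_z\mathbb E\Phi(a)=\sum_j\mathbb E\big[(e_{i_j}-p)\big(\Phi(a)-\Phi(a-w_je_{i_j}/k)\big)\big]=\mathbb E[G^\top\nabla\Phi(a)].$$

Both $a$ and $G$ are averages of $k$ independent terms. Hence $A\le\mathbb Ew_1^2=A_\alpha$. Since $\mathbb E\|e_{i_1}-p\|^2\le1$, also $B\le\mathbb Ev_1^2=B_\alpha$. ∎

### C.3 Attainment by the Poisson Gate

Constants here depend only on $\alpha$. Bars denote averages over $j\le N$. Put

$$x_j=e_{i_j}-\hat p,\qquad b=\hat p-q,\qquad \hat\Sigma=\Sigma(\hat p)=\overline{xx^\top}.$$

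**Linearization.** Condition on the labels. Let $d=\bar w-1$, $X=\overline{wx}$, $Y=\overline{vx(x+b)^\top}$ and $V=\overline{v(x+b)}$. Then

$$a-\hat p=X/\bar w,\qquad G=Y/\bar w-XV^\top/\bar w^2.$$

Each of $d$, $X$, $Y-\hat\Sigma$ and $V-b$ is an average of independent centered terms with uniformly bounded moments. By the Marcinkiewicz–Zygmund inequality in Hilbert space, each is $O(N^{-1/2})$ in every fixed $L^r$. The variables $Y$ and $V$ are bounded, and (12) with $k'=16$ bounds $1/\bar w$ in $L^8$.

Use $1/\bar w=1-d+d^2/\bar w$ and $1/\bar w^2=1-d(1+\bar w)/\bar w^2$. Together with Hölder's inequality, (11) and $\hat C-\hat\Sigma=O(1/N)$, these give

$$a=\hat p+X+O_{L^2}(1/k),\qquad G=\hat C-U+O_{L^2}(1/k),\tag{16}$$

where

$$U=\overline{(w-1)\big[\alpha xx^\top+\hat\Sigma+(1+\alpha)xb^\top\big]}.$$

Both $X$ and $U$ have conditional mean zero. By (10), $\hat p$ is a conditional expectation of an average of $k$ independent draws, so $\mathbb E\|\hat p-p\|^2\le1/k$. Also $\mathbb E\|X\|^2\le(A_\alpha-1)/k$. This proves the bound on $A$.

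**Variance from the weights.** Write $r=\|\hat p\|$. Since $q$ is supported outside $I$,

$$\|x_j\|^2=1-2\hat p_{i_j}+r^2,\qquad \langle x_j,b\rangle=\hat p_{i_j}-r^2,\qquad \|b\|^2=r^2+\|q\|^2.$$

In particular, $\overline{\|x\|^2\langle x,b\rangle}=-2\,\overline{\langle x,b\rangle^2}\le0$. Expanding the square in $U$ and dropping this term gives

$$\mathbb E[\|U\|^2\mid n]\le\frac1N\Big[(B_\alpha-1)\overline{\|x\|^4}+\|\hat\Sigma\|^2+B_\alpha\overline{\|x\|^2}\,\|b\|^2\Big].\tag{17}$$

**Variance from the labels.** Let $M_0=\mathbb E[\langle\kappa_{12},\kappa_{34}\rangle\mid n]$ and $M_1=\mathbb E[\langle\kappa_{12},\kappa_{13}\rangle\mid n]$. The first four labels are unconditionally independent, so $\mathbb EM_0=\|\Sigma(p)\|^2$.

The matrix $\hat C$ is the average of $\kappa_{jl}$ over all pairs of distinct indices. Two random pairs share exactly one index with probability $4/N+O(N^{-2})$, and both indices with probability $O(N^{-2})$. Hence

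$$\|\hat C\|^2-M_0=\frac4N(M_1-M_0)+O(N^{-2}).$$

Computing $M_0$ and $M_1$ by sampling from $\hat p$ with replacement changes them by $O(1/N)$. Under that sampling, the mean of $\kappa_{12}$ given $i_1$ is $(x_1x_1^\top+\hat\Sigma)/2$. It follows that

$$\mathbb E\|\hat C-\Sigma(p)\|^2=\mathbb E\frac{\overline{\|x\|^4}-\|\hat\Sigma\|^2}N+O(k^{-2}).\tag{18}$$

Since $\sum_i\hat p_i^3\le r^3$,

$$\overline{\|x\|^4}+\overline{\|x\|^2}\,\|b\|^2=1-r^2-4r^4+4\sum_i\hat p_i^3+(1-r^2)\|q\|^2\le1-r^2(1-2r)^2+\|q\|^2.$$

Adding (17) and (18) therefore yields

$$\mathbb E\|\hat C-U-\Sigma(p)\|^2\le B_\alpha\,\mathbb E\frac{1+\|q\|^2}N+O(k^{-2}).\tag{19}$$

**The unselected mass.** Let $\rho=\sum_{i\notin I}p_i$, and let $N_1$ be the number of labels with $n_i=1$. By exchangeability, $N_1/N=\Pr(n_{i_N}=1\mid n)$. This event occurs exactly when the draw following the first appearance of the $k$-th distinct label is also new. Hence $\mathbb E[N_1/N\mid I]=\rho$.

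We have $k/N\le1$ and $2k/N\le1+N_1/N$. Taking a convex combination with weights $1-\|q\|^2$ and $\|q\|^2$ gives

$$k\,\mathbb E\frac{1+\|q\|^2}N\le1+\mathbb E[\rho\|q\|^2]\le1+\Big(\mathbb E\sum_{i\notin I}p_i^2\Big)^{1/2}\le1+\Big(\sum_ip_i^2(1-p_i)^k\Big)^{1/2}\le1+\frac1{\sqrt k}.$$

With (16) and (19), this proves $B\le B_\alpha+O(k^{-1/2})$.

The Dirichlet gate has the same weights as the Poisson gate at $\alpha=0$, and its matrix $G$ is a conditional expectation of that gate's matrix. Its noise is therefore no larger. ∎

## Appendix D: Proof of the Moment Threshold

**Part (b).** By Appendix A.2, $a$ is locally Lipschitz outside a finite union of affine subspaces of codimension $k\ge2$. Define it to be $e_1$ where $W=0$. It is then locally absolutely continuous on almost every coordinate line. Equations (12) and (13) give the moment bound. By Fubini's theorem, they also make the derivative almost surely locally integrable. Thus $a\in W^{1,1}_{\rm loc}$ almost surely.

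**Part (a).** We use the integral formula for topological degree, a standard tool for Sobolev maps (see Brezis and Nirenberg, 1995), and prove the version that we need. Constants may depend on the gate, $k$ and $m$, but not on the radius $R$ below.

Suppose that $\mathbb E\|D_za\|^k\le M$ for almost every $z$. By Fubini's theorem, we can fix $z_{k+1},\dots,z_m$ so that this bound holds almost everywhere on the resulting slice, and the restriction of $a$ is almost surely in $W^{1,k}_{\rm loc}(\mathbb R^k)$. Use coordinates $y_i=z_i-\log\sum_{j>k}e^{z_j}$ for $i\le k$, and put

$$b(y)=(a_1,\dots,a_k),\qquad \sigma(y)=(p_1,\dots,p_k).$$

For $u\in\mathbb R^k$, write $u_0=1-\sum_{i=1}^ku_i$ and $f(u)=\prod_{i=0}^ku_i$. Both maps take values in $\Delta=\{u:u_0,\dots,u_k\ge0\}$. The map $\sigma$ is a diffeomorphism onto the interior of $\Delta$, with bounded derivative and positive determinant.

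By sparsity, at least one of $b_0,\dots,b_k$ vanishes at each point. The gradient of a Sobolev function vanishes almost everywhere on its zero set. So, almost everywhere, either a row of $Db$ is zero or its rows sum to zero. Thus

$$f(b)=0,\qquad \det Db=0\qquad\text{almost everywhere.}\tag{20}$$

Let $Q_R=[-R,R]^k$. Choose a smooth $\chi$ with values in $[0,1]$ that equals one on $Q_R$, is supported in the interior of $Q_{R+1}$, and has $\|\nabla\chi\|\le C$. Put $u=\chi b+(1-\chi)\sigma$. Then

$$\int_{Q_{R+1}}f(u)\det Du=\int_{Q_{R+1}}f(\sigma)\det D\sigma.\tag{21}$$

For smooth $u$, this is Stokes' theorem: the form $f(u)\,du_1\wedge\dots\wedge du_k$ is exact on $\mathbb R^k$, and $u=\sigma$ near the boundary. In general, mollify $u-\sigma$. The approximations converge in $W^{1,k}$ and boundedly almost everywhere, so their determinants converge in $L^1$ and (21) passes to the limit.

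As $R\to\infty$, the right side of (21) tends to $\int_\Delta f>0$. We show that the expectation of the left side tends to zero.

By (20), the integrand vanishes on $Q_R$. On the shell $Q_{R+1}\setminus Q_R$, the matrix $Du$ differs from $\chi Db$ by a bounded matrix. Because $\det Db=0$, the term of degree $k$ in $Db$ drops out, leaving

$$|\det Du|\le C(1+\|Db\|)^{k-1}.$$

At each point of the shell, some index $i\in\{0,\dots,k\}$ has $\sigma_i\le e^{-R}$. Also $0\le f(u)\le\min(1,b_i+\sigma_i)$. The hypothesis on $\mathbb Ea$ gives $\mathbb Eb_i\le mC_0\sigma_i^{c_0}$. Hence $\mathbb Ef(u)^k\le Ce^{-cR}$, where $c=\min(c_0,1)$.

By Hölder's inequality, almost everywhere on the shell,

$$\mathbb E\big[f(u)\,|\det Du|\big]\le C\big(\mathbb Ef(u)^k\big)^{1/k}(1+M)^{(k-1)/k}\le C'e^{-cR/k}.$$

The shell has volume $O(R^{k-1})$, so the expected left side of (21) tends to zero. This contradicts the positive limit of the right side. ∎
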